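# The doubling bound for non-oriented bin-packing in square bins has worst-case ratio 4/3, up to a term polylogarithmic in the bin size

Claude

*Autonomous unpublished manuscript*

Clautiaux, Jouglet and El Hayek bound the non-oriented two-dimensional bin-packing problem by taking every item in both orientations and halving an oriented bound. We determine how good this scheme can be for a square bin of side $W$. Even if the doubled instance is solved exactly, the optimum can be $4/3$ times the bound, on arbitrarily large instances. Conversely, for every $\varepsilon>0$, the optimum is at most $4/3+\varepsilon$ times this exact bound, plus a term polylogarithmic in $W$. If the two copies of an item may not share a bin, the ratio, in the same sense, lies between $10/9$ and $5/4$.

**Keywords:** non-oriented bin-packing problem, lower bounds, worst-case analysis

## 1. Introduction

An instance $D$ of two-dimensional bin-packing consists of $n$ rectangular items with integer sides, each of which fits in the bin. Unless stated otherwise, the bin is a square of integer side $W$. Items may be turned by 90 degrees in the non-oriented problem $2BP|R$, but not in the oriented problem $2BP|O$. We write $OPT(D)$ for the least number of bins in $2BP|R$.

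Clautiaux, Jouglet and El Hayek [5] associate with $D$ an oriented instance $\widehat D$ with $2n$ items. It contains two *twins* for each item of $D$, one in each orientation. They prove that
$$L(D):=\tfrac12\,(\text{oriented optimum of }\widehat D)\le OPT(D).$$
Every lower bound for $2BP|O$ thus gives one for $2BP|R$. Whatever progress is made on the oriented problem, the result is at most $\lceil L(D)\rceil$. We ask how much is lost by the doubling itself.

The answer is a factor $4/3$. We construct instances with $OPT=\frac43L$ and $L=\Theta(W)$. We then prove that for every $\varepsilon>0$ there is a constant $C$ such that all instances satisfy
$$OPT(D)\le\left(\tfrac43+\varepsilon\right)L(D)+C(\log 2W)^C. \tag{1}$$
Logarithms are in base 2. The examples show that no factor below $4/3$ is possible, even with an additive term $o(W)$. We do not know whether the additive term in (1) can be made independent of $W$.

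Section 2 reviews earlier work and states two tools. Section 3 gives the examples, and Section 4 proves (1). Section 5 treats three variants suggested in [5]: separating the twins, rectangular bins, and three dimensions.

## 2. Literature review

### 2.1. Lower bounds for $2BP|R$

Early bounds are due to Dell'Amico *et al.* [7] and to Boschetti and Mingozzi [3]. For square bins, both are dominated by the doubling scheme applied to the oriented bounds of Carlier *et al.* [4], as shown in [5]. We know of no worst-case analysis of the scheme.

We also use the relaxation of Gilmore and Gomory [9]. A *pattern* $p$ is a multiset of items that fits in one bin, with rotations. It may contain any number $a_{ip}$ of copies of item $i$. Let
$$z^*(D)=\min\Big\{\sum_p x_p:\ \sum_p a_{ip}x_p\ge1\text{ for all }i,\ x\ge0\Big\}.$$
Giving weight $1/2$ to each bin of a solution for $\widehat D$ shows that $z^*(D)\le L(D)$. The program has a rational optimal solution, so for some integer $k$, we can pack $k$ copies of $D$ in $kz^*(D)$ bins.

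### 2.2. Rounding the item sizes

The closest results come from approximation algorithms. Jansen and Prädel [10] round the items to a bounded number of types at the price of a factor $3/2+\varepsilon$. Such a rounding is the usual way to turn a fractional packing into an integral one. Bansal and Khan [2] use it in their $1.406$-approximation. They also show that rounding to a bounded number of types must lose $4/3$.

Our examples reuse the idea of [2] of taking pinwheels of many different sizes. Our upper bound reaches $4/3$ by exchanging items between bins of the same shape, without rounding the large items.

For thin items we use linear grouping [8] and a discretization related to that of Khan and Sharma [11]. Section 5.1 uses the random selection of bins introduced by Bansal *et al.* [1].

### 2.3. Two tools

We write $[x_i^-,x_i^+]\times[y_i^-,y_i^+]$ for the place of item $i$ in a bin.

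**Layouts (sequence pairs) [12].** The items of any packed bin can be represented by points $P_i$, with distinct abscissae and distinct ordinates, such that:

- if $P_j-P_i$ is in the first quadrant, then $x_i^+\le x_j^-$, and we say that $i$ is *left of* $j$;
- if $P_j-P_i$ is in the second quadrant, then $y_i^+\le y_j^-$, and we say that $i$ is *below* $j$.

The relative order of the points is the *layout*, and the points are its *positions*. There are $s!$ layouts with $s$ positions. A *horizontal chain* is a set of positions totally ordered by "left of". Vertical chains are defined likewise.

Conversely, assign rectangles to some of the positions. If every horizontal chain has total width at most $W$ and every vertical chain has total height at most $W$, then these rectangles fit in a bin.

**Next Fit Decreasing Height (NFDH) [6].** Rectangles with sides at most 1 and total area $a$ fit in $4a+3$ unit squares. If NFDH packs rectangles with sides at most $\mu$ into a square of side $t>\mu$, it either places all of them or covers an area of at least $(t-\mu)^2$.

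## 3. Instances on which the scheme loses a factor 4/3

Let $q,r\ge1$ and $W=6q+3$. There are exactly $q$ integers $a$ with $W/3<a<W/2$. The instance $D_{q,r}$ contains $r$ items of size $(a,W-a)$ for each of them.

**Lemma 3.1.** *Any three items of $D_{q,r}$ fit in a bin, and no five do. Four items fit if and only if they have the same size. In that case they fit with two in each orientation.*

*Proof.* Given three items, lay one with the least value of $a$ along the top of the bin, and stand the other two side by side under it. Four equal items form a pinwheel around an empty square of side $W-2a$.

All sides exceed $W/3$. Hence every packed item has in its interior one of the four points whose coordinates are $W/3$ or $2W/3$. This excludes five items.

If four items are packed, each contains one of these points. The two lower items have total width at most $W$, and so do the two upper ones. The two left items have total height at most $W$, and so do the two right ones. The eight sides sum to $4W$, so all four inequalities are equalities. Each of them therefore pairs a short side $a$ with a long side $W-a$, and the four values of $a$ coincide. □

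**Theorem 3.1.** *If $q$ is a multiple of 6, then $L(D_{q,2})=q/2$ and $OPT(D_{q,2})=2q/3$.*

*Proof.* No size occurs four times in $D_{q,2}$, so its $2q$ items need exactly $2q/3$ bins. In the doubled instance, every size occurs twice in each orientation. It can be packed in $q$ pinwheels, and this is optimal by Lemma 3.1. □

## 4. A matching upper bound

Since $z^*\le L$, inequality (1) follows from the next result.

**Theorem 4.1.** *For every $\varepsilon>0$ there is a constant $C$ such that every instance with a square bin of side $W$ satisfies*
$$OPT(D)\le\left(\tfrac43+\varepsilon\right)z^*(D)+C(\log 2W)^C.$$

We start from a packing of $k$ copies of $D$ and keep one copy of each item. The kept copies come from different bins, and we must recombine them. We arrange the bins in sequences for which recombination is possible once any one of four disjoint sets of positions is left empty. Each position is then available in three new bins out of four.

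### 4.1. Two bins with the same layout

Let $u$ and $o$ be packed bins with the same layout. We define a digraph $\Gamma(u,o)$ on the positions. When $i$ is left of $j$, it has

- a *right arc* $i\to j$ if $x_i^+(u)>x_j^-(o)$;
- a *left arc* $j\to i$ if $x_j^-(u)<x_i^+(o)$.

When $i$ is below $j$, an *up arc* $i\to j$ and a *down arc* $j\to i$ are defined in the same way, with $y$ in place of $x$.

**Lemma 4.1.** *Every nonempty closed directed walk in $\Gamma(u,o)$ uses all four directions.*

*Proof.* Draw each arc $i\to j$ as the segment $P_iP_j$. Right, up, left and down arcs point into the first, second, third and fourth open quadrant, respectively.

We claim that arcs of opposite directions meet only at a common tail or a common head. Suppose a right arc $i\to j$ and a left arc $k\to m$ share a point $P$. Coordinatewise, we have $P_i\le P\le P_k$ and $P_m\le P\le P_j$. If $i=k$ or $m=j$, the claim holds. Otherwise $i$ is left of $k$ and $m$ is left of $j$, which gives the contradiction
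$$x_i^+(u)\le x_k^-(u)<x_m^+(o)\le x_j^-(o)<x_i^+(u).$$
The vertical case is symmetric.

Now suppose a closed walk misses a direction. Subdivide its segments at all endpoints and crossings, and merge coinciding pieces. By the claim, coinciding pieces have the same orientation. The resulting plane digraph has a directed cycle, which is a simple polygon.

At each vertex of this polygon, one arc arrives and one leaves. The vertex is not the tail of the first, nor the head of the second, so their directions are not opposite.

Measure the arguments of the edges in the interval of length $3\pi/2$ formed by the three available quadrants. Consecutive arguments differ by less than $\pi$, so their differences are the signed exterior angles. These differences sum to zero. But the exterior angles of a simple polygon sum to $\pm2\pi$. □

### 4.2. Ladders

Consider bins with a common layout of $s$ positions. Each bin $u$ has $2s$ side lengths $u_c$, a width and a height for each position. Given a reference bin $o$, put $\Delta_c(u)=u_c-o_c$.

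**Definition 4.1.** *A* ladder *with $J$ rungs of size $b$ consists of a reference bin $o$ and disjoint sets of bins $G_0=\{u_0\},G_1,\dots,G_J$, with $|G_j|=b$ for $j\ge1$, such that:*

*(a) the sign (positive, zero or negative) of each $\Delta_c(u)$ and the truth value of each inequality $4s|\Delta_c(u)|\ge|\Delta_{c'}(u)|$ are the same for all $u\in G_0\cup\dots\cup G_J$;*

*(b) $|\Delta_c(u)|\ge4s^2|\Delta_c(v)|$ for all $c$, whenever $u\in G_j$, $v\in G_{j'}$ and $j<j'$.*

Ladders are found by repeated pigeonholing, as in the classical proofs of Ramsey's theorem. This is the only source of the dependence on $W$.

**Lemma 4.2.** *For all $s$ and $J$ there is a constant $C$, independent of $b$, such that any family of at least $bC(\log2W)^C$ bins with a common layout of $s$ positions contains a ladder with $J$ rungs of size $b$.*

*Proof.* Put $K=4s^2$ and $\Lambda=3+2\lfloor\log_{1+1/K}W\rfloor$. Split a family $F$ of at least two bins into parts $A$ and $B$, each of size at least $|F|/3$. Then treat the coordinates $c$ one after another, as follows.

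Let $m$ be an integer median of the values $u_c$, $u\in A$. Classify the bins $v\in B$ by the sign of $v_c-m$ and, if it is not zero, by $\lfloor\log_{1+1/K}|v_c-m|\rfloor$. There are at most $\Lambda$ classes, and we replace $B$ by a largest one. If its values exceed $m$, keep in $A$ only the bins with $u_c\le m$. If they are less than $m$, keep only those with $u_c\ge m$. If they equal $m$, leave $A$ unchanged. In all cases,
$$|u_c-o_c|\ge K|v_c-o_c|\qquad\text{for all }u\in A\text{ and }v,o\in B.$$
After the last coordinate, both parts have size at least $|F|/(3\Lambda^{2s})$.

Repeat the whole procedure inside $B$. After $N$ rounds we have sets $A_1,\dots,A_N$. They satisfy (b) for any $o$ in the last set $B$, and we fix such an $o$.

The data in (a) take at most $M=3^{2s}2^{4s^2}$ values. Keep the most frequent value in each $A_i$. If $N=M(J+1)$, then $J+1$ of the sets have the same value. They contain the required ladder as soon as $|F|\ge bM(3\Lambda^{2s})^N$. □

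The next lemma is the main step.

**Lemma 4.3.** *Every ladder admits four pairwise disjoint sets of positions $R_d$, one for each direction $d$, and injective maps $\pi_d$ from the positions outside $R_d$ to $\{1,\dots,s\}$, with the following property.*

*Fix $d$ and an integer $j$. For each $i\notin R_d$ with $1\le j+\pi_d(i)\le J$, take at most one item that occupies position $i$ in a bin of $G_{j+\pi_d(i)}$. Then the items taken fit in one bin.*

*Proof.* We first construct the sets. Let $\omega_i$ be the width of position $i$ in $u_0$ minus its width in $o$. The position *grows* in width if $\omega_i>0$, and *shrinks* in width if $\omega_i<0$.

A position $p$ that grows in width receives a horizontal direction. It is *right* if $x_p^+(u_0)-x_p^+(o)\ge\omega_p/2$. Otherwise it is *left*, and then $x_p^-(o)-x_p^-(u_0)>\omega_p/2$. We say that $p$ *leans horizontally* on $i$ if

- $\omega_i\le-\omega_p/(4s)$, and
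- $\Gamma(u_0,o)$ has a path from $p$ to $i$ all of whose arcs have the horizontal direction of $p$.

Vertical directions and vertical leaning are defined in the same way from the heights.

Let $R_d$ consist of the positions that grow in one dimension, with direction $d$, and shrink in the other. These four sets are disjoint.

A position on a cycle of the leaning relation both grows and shrinks. It therefore lies in some $R_{d'}$, and it leans only in direction $d'$. A cycle avoiding $R_d$ would thus give a closed walk of $\Gamma(u_0,o)$ with no arc of direction $d$, contrary to Lemma 4.1. Hence we can number the positions outside $R_d$ so that $\pi_d(i)<\pi_d(p)$ whenever $p$ leans on $i$.

We now check that the items fit. By symmetry, it suffices to consider a horizontal chain of occupied positions. In the bin $o$, this chain leaves horizontal gaps before its first item, between consecutive items, and after its last item. Let $u_i$ be the bin that supplies position $i$. Let $e_i$ be the width of that item minus the width of position $i$ in $o$. By (a), $e_i$ has the sign of $\omega_i$.

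We must show that $\sum e_i$ is at most the sum of the gaps. Choose $p$ in the chain with $e_p$ maximal. We may assume that $e_p>0$. The positive terms sum to at most $se_p$. Put $\theta=\omega_p/(4s)$.

*Claim. Either some gap is at least $\theta$, or $p$ leans horizontally on a member of the chain.*

Suppose not. By symmetry, let $p$ have direction right. Let $p=i_0,i_1,\dots,i_r$ be the chain from $p$ onwards, so $r\le s-1$. Let $\gamma_1,\dots,\gamma_{r+1}$ be the gaps that follow these positions. Put $\rho_a=x_{i_a}^+(u_0)-x_{i_a}^+(o)$.

We show by induction that $i_0,\dots,i_a$ is a path of right arcs and that $\rho_a\ge2(s-a)\theta$. For $a=0$ this is the definition of the direction. Suppose it holds for $a-1$. Then $\rho_{a-1}>\gamma_a$, so $i_{a-1}\to i_a$ is a right arc. Since $p$ does not lean on $i_a$, we have $\omega_{i_a}>-\theta$. Since $x_{i_a}^-(u_0)\ge x_{i_{a-1}}^+(u_0)$,
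$$\rho_a\ge\rho_{a-1}-\gamma_a+\omega_{i_a}\ge2(s-a)\theta .$$
In the end $\rho_r\ge2\theta>\gamma_{r+1}$, so $i_r$ sticks out of the bin $u_0$. This contradiction proves the claim.

By (b), $\omega_p\ge4s^2e_p$, so $\theta\ge se_p$. A gap of at least $\theta$ therefore absorbs all the positive terms.

If instead $p$ leans on a member $i$ of the chain, then $u_i$ lies in an earlier rung than $u_p$. Let $c$ be the width coordinate of $i$. By (b) and then (a),
$$-e_i=|\Delta_c(u_i)|\ge4s^2|\Delta_c(u_p)|\ge se_p .$$
Hence $\sum e_i\le0$. □

### 4.3. Instances without thin items

Theorem 4.1 needs only the case $\beta=\beta'=1$ of the following result. The general case is used in Section 5.1.

**Proposition 4.1.** *Let $\varepsilon,t>0$, and let $\beta\ge1$ be an integer. There is a constant $C$ with the following property. If all item sides of $D$ are at least $tW$, the items can be partitioned into*

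- *at most $C(\log2W)^C$ exceptional items, and*
- *at most $z^*(D)/(3\beta t^2)$ cells, each with at most $3\beta$ items.*

*Moreover, for every integer $\beta'\ge1$, any set made of at most $3\beta'$ items from each cell fits in $\frac43(1+\varepsilon)\frac{\beta'}{\beta}z^*(D)$ bins.*

*Proof.* Write $z=z^*(D)$, and pack $k$ copies of $D$ in $kz$ bins. A bin holds at most $1/t^2$ items, so the number of layouts is bounded. Put $J=\lceil1/(\varepsilon t^2)\rceil$.

As long as possible, find a ladder with $J$ rungs of size $3\beta k$ and remove its bins $G_1,\dots,G_J$. This gives at most $z/(3\beta J)$ ladders. By Lemma 4.2, the remaining bins hold at most $kE$ copies of items, for some integer $E\le C(\log2W)^C$.

We divide the copies into classes. For each ladder, rung and position, the $3\beta k$ copies in that position of that rung form a class. The copies in the remaining bins form one more class.

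Give each copy weight $1/k$. This assigns the items fractionally to the classes, with load $3\beta$ on each ordinary class and at most $E$ on the last. By the integrality of bipartite flows, we can choose one copy of each item while respecting these capacities. The chosen copies in the ordinary classes form the cells, and the other chosen copies are the exceptional items. Each ladder gives at most $J/t^2$ cells, which proves the bound on their number.

Consider a ladder with $s$ positions. Open $\beta'$ bins for each direction $d$ and each $j$ with $1-s\le j\le J-1$. Fill them as in Lemma 4.3. A position belongs to at most one set $R_d$, so every cell is offered at least $3\beta'$ places. The total number of bins is at most
$$4\beta'\Big(J+\frac1{t^2}\Big)\frac{z}{3\beta J}\le\frac43(1+\varepsilon)\frac{\beta'}{\beta}\,z .\qquad\square$$

### 4.4. Thin items

In this subsection lengths are divided by $W$. The total area of $D$ is then at most $z=z^*(D)$.

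**Proposition 4.2.** *Let $1/\varepsilon\ge2$ be an integer. For every $D$ there is an instance $D'$, made of some items of $D$ and of new items called* containers*, such that:*

1. *all sides in $D'$ are at least a positive constant depending only on $\varepsilon$, and $D'$ can be scaled to integer data with bin side $O_\varepsilon(W)$;*
2. *the other items of $D$ fit in the containers, except for items of total area at most $5\varepsilon z+1$;*
3. *$z^*(D')\le(1+12\varepsilon)z$.*

*Proof.* For $\delta$ with $1/\delta$ an integer, put
$$g=\frac1{\varepsilon\delta},\quad Q=\Big(g+\frac2{\delta^2}+1\Big)^{1/\delta},\quad\eta=\frac{\varepsilon}{4Q},\quad\tau=\frac{\varepsilon\eta\delta}2,\quad t=(1-\varepsilon)\tau,\quad\mu=\frac{\varepsilon\tau}2 .$$
Note that $\mu\le\varepsilon t$. Start with $\delta=\varepsilon$ and repeatedly replace $\delta$ by $\mu$, to obtain $1/\varepsilon$ disjoint intervals $(\mu,\delta]$. For one of them, the items with a side in the interval have total area at most $2\varepsilon z$. Fix this $\delta$ and set these items aside.

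A remaining item is *large* if both sides exceed $\delta$, and *small* if both are at most $\mu$. Otherwise it is *long*, with length more than $\delta$ and thickness at most $\mu$.

The long items have total thickness $T\le z/\delta$. Sort them by nonincreasing length and cut the list into groups, closing a group as soon as its thickness reaches $T/g$. There are at most $g$ closed groups, and possibly a final incomplete one. Let $\ell_j$ be the least length in closed group $j$. Let $a$ be the total area of the small items.

The instance $D'$ consists of the large items and of the following containers:

- $\lfloor T/(gt)\rfloor$ bars of size $(\ell_j,t)$ for each closed group $j$;
- $\lfloor a/t^2\rfloor$ squares of side $t$.

All its sides are at least $t$, and they become integers when multiplied by $W/(\varepsilon\tau)$. Since $\delta$ comes from a finite list depending only on $\varepsilon$, this proves 1.

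*Proof of 2.* Group 1 has area at most $T/g+\mu\le\varepsilon z+\mu$, and we leave it out. Stack the items of group $j+1$ greedily in the bars of group $j$. If some item remains, each of these bars is filled to thickness at least $(1-\varepsilon)t$. The remaining items of the group therefore have area at most $\varepsilon\ell_jT/g+\mu+t$.

Pack the small items in the squares by NFDH. The remaining ones have area at most $2\varepsilon a+t^2$. Since $a+\sum_j\ell_jT/g\le z$ and $g(\mu+t)+\mu+t^2\le1$, statement 2 follows.

*Proof of 3.* Pack $k$ copies of $D$ in $kz$ bins. Delete the items set aside and the incomplete group. Shorten each item of closed group $j$ to length $\ell_j$.

Consider one bin and fix a layout for it. Call an item *narrow* if its width in this bin is at most $\mu$, and *flat* if its height is at most $\mu$. Let $\Sigma$ be the set of sums of at most $1/\delta$ terms, each of which is some $\ell_j$ or a side of a large item in the bin. The empty sum is included, and $|\Sigma|\le Q$.

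Delete every narrow item with $x^-\in[\sigma,\sigma+\eta)$ for some $\sigma\in\Sigma$, and every flat item with $y^-$ in such an interval. The deleted area is at most $2Q(\eta+\mu)\le\varepsilon$.

Next, draw a uniformly shifted square grid of mesh $\tau$. Keep a narrow item only if a vertical grid line meets its interior, and then change its width to $t$. Treat flat items likewise with the horizontal lines. A small item must pass both tests.

The resulting items still fit in a bin. To see this, take a horizontal chain that contains a narrow item $i$, and let its non-narrow items have total width $1-A$. There are at most $1/\delta$ of them. Those before $i$ have total width $\sigma\in\Sigma$, with $\sigma\le x_i^-$. Since $i$ was not deleted, $x_i^-\ge\sigma+\eta$. Hence $A\ge\eta$.

The narrow items of the chain meet distinct grid lines. These lines lie in at most $1/\delta+1\le2/\delta$ intervals of total length $A$. So the new total width of the narrow items is at most
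$$t\,(A/\tau+2/\delta)\le(1-\varepsilon)A+\varepsilon\eta\le A .$$
Chains without narrow items are unchanged, and vertical chains are symmetric.

An undeleted long item of thickness $y$ becomes a bar with probability $y/\tau$. An undeleted small item of area $\alpha$ becomes a square with probability $\alpha/\tau^2$. In both cases, the expected area of the container is at least $1-2\varepsilon$ times the area of the item.

Give each outcome of each bin a weight equal to its probability divided by $k$. This fractional packing has value $z$ and covers every large item. Containers of the same size are interchangeable, and the demand for containers left uncovered has total area at most $2\varepsilon z+\varepsilon z$. We cover it with grids of identical containers, each of which fills at least a quarter of a bin. This adds at most $12\varepsilon z$. □

*Proof of Theorem 4.1.* Apply Proposition 4.1 to $D'$ with $\beta=\beta'=1$, and give each exceptional item its own bin. Fill the containers, and pack the leftover items by NFDH. This uses at most
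$$\tfrac43(1+\varepsilon)(1+12\varepsilon)z+20\varepsilon z+7+C(\log2W)^C$$
bins. Rescaling $\varepsilon$ completes the proof. □

## 5. Variants of the scheme

### 5.1. Separating the twins

It is observed in [5] that one may forbid twins to share a bin. Let $L^{s}(D)$ be half the optimum of $\widehat D$ under this constraint, so that $L\le L^s\le OPT$. The constraint lowers the worst-case ratio, but does not bring it down to 1.

**Theorem 5.1.** *If $q$ is a multiple of 6, then $OPT(D_{q,6})=\frac{10}9L^s(D_{q,6})$. Conversely, for every $\varepsilon>0$ there is a constant $C$ such that every instance with a square bin satisfies*
$$OPT(D)\le\left(\tfrac54+\varepsilon\right)L^s(D)+C(\log2W)^C.$$

*Proof.* By Lemma 3.1, a solution for $D_{q,6}$ has at most $q$ bins with four items, and $OPT=q+2q/3=5q/3$. Split the six items of each size into three pairs, indexed modulo 3. Form a pinwheel from the horizontal twins of pair $j$ and the vertical twins of pair $j+1$. Every bin then holds four items, so $L^s=3q/2$.

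For the upper bound, take a constrained solution with $2L^s$ bins. Keep each bin independently with probability $1/4$, at an expected cost of $L^s/2$. Let $S$ be the set of items with no twin in a kept bin. Each item is in $S$ with probability $9/16$. These events are independent for two items that share no bin.

Take $D'$, $\delta$ and $t$ from the proof of Proposition 4.2, with $z=z^*(D)\le L^s$. Apply Proposition 4.1 to $D'$, with $\beta$ a multiple of 16 and $\beta'=9\beta/16$. Let $S'$ contain the large items of $S$, and each container independently with probability $9/16$.

A large item shares a bin with at most $2/\delta^2$ large items, itself included. So the number of members of $S'$ in a cell has mean at most $3\beta'$ and variance at most $6\beta/\delta^2$. Its expected excess over $3\beta'$ is at most $\sqrt{6\beta}/\delta$. Summed over the cells, this is at most $\varepsilon z$ when $\beta$ is large enough in terms of $\varepsilon$.

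Give each excess or exceptional item its own bin. The expected number of bins used for $S'$ is then at most
$$\left(\tfrac43\cdot\tfrac9{16}+O(\varepsilon)\right)z+C(\log2W)^C .$$

It remains to put the long and small items of $S$ in the selected containers. Consider the thickness of $S$ in each group, the area of the small items of $S$, and the number of selected containers of each kind. Each of these has mean $9/16$ of its full value. Each has variance $O_\varepsilon(z)$, since a bin holds area at most 1 and long items of total thickness at most $1/\delta$.

There are $O_\varepsilon(1)$ such quantities. Hence the greedy filling of Proposition 4.2 leaves an expected area of at most
$$5\varepsilon z+1+O_\varepsilon(\sqrt z)\le6\varepsilon z+O_\varepsilon(1),$$
which we pack by NFDH.

In expectation we use at most $(\frac12+\frac34+O(\varepsilon))L^s+C(\log2W)^C$ bins. Rescaling $\varepsilon$ gives the result. □

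### 5.2. Rectangular bins

For a bin $(W,H)$ with $H<W$, the method of [5] uses square bins of side $W$ and adds one dummy item $(W,W-H)$ per bin. Let $L^{d}(D)$ be the least $m$ such that $D$ and $m$ dummies fit in $m$ squares, with rotations. The lifting procedure of [5], started at 1, never goes beyond $L^d(D)$.

**Proposition 5.1.** *If $H<W/2$, then $L^d=OPT$. If $W/2\le H<2W/3$, then $OPT\le\frac52L^d$. For every rational aspect ratio in the latter range, equality is attained, and there are arbitrarily large instances with $OPT\ge\frac94L^d$.*

*Proof.* Clearly $L^d\le OPT$. The dummies in a square are parallel, and we may assume that they are horizontal. Removing them and closing the gaps leaves a packing of height $H$ if there was one dummy, and of height $2H-W$ if there were two. When $H<W/2$, every square has exactly one dummy, which proves the first statement.

In the second range, a square has at most two dummies. We can therefore pair each square that has none with a square that has two. We repack such a pair in five bins.

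Cut the square without dummies by the line $y=W-H$. The items above the line fit in one bin. Those below fit in a second bin, together with the contents of the other square. The items crossing the line form a row. Those in the left half of the square fit in one bin after rotation, and so do those in the right half. At most one item remains. Hence $OPT\le\frac52L^d$.

For the examples, scale the bin so that there is an integer $a$ with $H/2<a<W/3$. Take $4N$ items $(W-a,a)$ and $N$ squares of side $W-2a$. They tile $N$ squares of side $W$, and $2N$ dummies fit in $N$ more. Thus $L^d\le2N$.

In the bin $(W,H)$, an item $(W-a,a)$ must lie horizontally, and no other item fits beside it or above it. A bin holds at most two of the squares. So $OPT\ge4N+\lceil N/2\rceil$. The case $N=1$ gives the ratio $5/2$, and every $N$ gives at least $9/4$. □

### 5.3. Three dimensions

The extension to cubic bins proposed in [5] takes six oriented copies of each box and divides by six. Its ratio exceeds $4/3$. The packing below generalizes the Slothouber–Graatsma puzzle.

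**Proposition 5.2.** *For every multiple $q$ of 12, there is a three-dimensional instance with $OPT\ge q/4$ whose oriented copies fit in $q$ bins. The scheme thus loses a factor of at least $3/2$.*

*Proof.* Let $W=6q+3$. For each integer $a$ with $W/3<a<W/2$, take one box $(a,W-a,W-a)$. Its *thin axis* is the one along which it has length $a$.

Consider the box $[0,a]\times[0,W-a]\times[a,W]$, its two images under cyclic shifts of the coordinates, and the reflections of these three in the centre of the cube. The six boxes have disjoint interiors, and each axis is the thin axis of two of them. So the six copies of a box fit in one bin.

In a packing of the original instance, two boxes with parameters $a<a'$ can only be separated along the thin axis of the first, because $W-a+a'>W$. Suppose a bin holds five boxes. Among the four with the smallest parameters, two have the same thin axis. These two and the fifth box are pairwise separated along that axis. This is impossible, since all sides exceed $W/3$. □

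## 6. Concluding remarks

For square bins, the doubling scheme has worst-case ratio $4/3$ when an additive term polylogarithmic in $W$ is allowed. By Theorems 3.1 and 4.1, the Gilmore–Gomory relaxation has the same ratio. Stronger oriented bounds cannot remove this loss, whereas separating the twins reduces it.

Two questions remain open. The first is the exact ratio for separated twins, between $10/9$ and $5/4$. The second is whether (1) holds with a constant additive term. Lemma 4.2 cannot be made independent of $W$, because in a sequence of bins one side length may converge geometrically while another diverges geometrically. A version of Lemma 4.3 for such sequences would be needed.
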